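# Repeated splitting as kernel smoothing in high-dimensional error density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sparse linear model, the kernel estimator of the error density built on refitted cross-validation residuals depends on a random split of the sample, so it is natural to average it over $B$ splits. This paper shows that the averaging is itself a smoothing operation. We assume a smooth error density, covariates that are linear in i.i.d. variables with a smooth density, and finite moments. The selection rule is required only to keep, with overwhelming probability, all $s$ true variables in a model whose size has order $d\asymp n^\gamma$, $0<\gamma<1$. The bandwidth $h$ may vanish at any polynomial speed. The pointwise mean squared error is then $O\{h^4+(d/n)^2+(nBh)^{-1}+(nh+\sqrt{nd})^{-1}\}$, and the estimator is $L_1$ consistent if and only if $nBh\to\infty$. Thus the classical condition $nh\to\infty$ is unnecessary. Suppose further that the model size is asymptotic to $d$, different splits share few spurious variables, $h=O(\sqrt{d/n})$ and $B$ is large enough. Then, up to an explicit shift, the estimator is equivalent to the oracle estimator whose kernel is convolved with a normal density of variance $\sigma^2(2d-s)/n$, where $\sigma^2$ is the error variance. Asymptotic normality follows for $\gamma\le 3/5$.

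**Keywords** High-dimensional sparse linear model · Refitted cross-validation · Multi-split method · Equivalent kernel · Spurious variables

## 1 Introduction

The error density of a regression model is needed for checking the model, for prediction intervals and for the standard errors of quantile-type estimators. It is usually estimated by applying a kernel to the residuals. A basic rule of this method is that the bandwidth must satisfy $nh\to\infty$, since otherwise the estimator is a collection of isolated spikes.

When there are more covariates than observations, variables have to be selected before residuals can be computed. Fan et al. (2012) showed that selecting and fitting on the same data makes the residuals too small, because spurious variables absorb part of the noise. Their refitted cross-validation (RCV) selects on one half of the sample and fits on the other. Zou and Cui (2020) applied a kernel to the RCV residuals and obtained consistency, asymptotic normality and a law of the iterated logarithm. Their theorems concern one split. For models of size $d$, they require $nh/\log^4n\to\infty$, and their limit laws require $h\gg\sqrt{d/n}$. In their simulations they also average the curves from several splits, following Meinshausen et al. (2009), to reduce the dependence on the split. We ask what this average is. Is it a more stable version of the same estimator, or a different estimator?

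The theory of repeated splitting suggests the first answer. For regular root-$n$ estimators, repeated cross-fitting leaves the limit law unchanged (Chernozhukov et al. 2018). Fava (2025) proved a general root-$n$ central limit theorem for multi-split estimators, and Ritzwoller and Romano (2023) studied how many splits make a statistic reproducible. In nonregular problems the dependence between folds can persist in the limit (Fava 2026; He and Yan 2026). These works do not treat a kernel that shrinks to a point mass.

The closest idea is due to Bühlmann and Yu (2002). They showed that bagging and subagging replace an indicator with an estimated threshold by a smooth function, on the scale of the estimation error. There the function being averaged is bounded and the threshold is a scalar. Here the function is nearly singular, it is summed over $n$ dependent residuals, and every split has its own selected model of growing dimension.

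We prove that the second answer is correct, under sure screening and the smoothness and moment conditions of Sect. 3. For every selection rule, averaging over splits smooths the estimator at least on the scale $\sqrt{d/n}$. The condition $nh\to\infty$ is replaced by $nBh\to\infty$, which is also necessary. If the spurious variables change from split to split, the hidden kernel can be identified for small $h$ and large $B$. It is Gaussian, each true variable adds $\sigma^2/n$ to its variance, and each spurious variable adds $2\sigma^2/n$. The screening size therefore acts as a bandwidth.

Section 2 defines the estimator. Section 3 gives the conditions and the main results. Section 4 treats consistent selection and sure independence screening (SIS; Fan and Lv 2008). The proofs are in Sect. 5.

## 2 Methodology for multi-split error density estimation

Consider the model

$$y_i=X_i^{\mathrm T}\beta+e_i,\qquad i=1,\dots,n=2m.\tag{1}$$

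The $X_i\in\mathbb R^p$ are i.i.d. The errors are i.i.d., independent of the covariates, with a fixed density $f$, mean zero and variance $\sigma^2$. Let $M_0=\{j:\beta_j\ne0\}$ and $s=\#M_0$.

A *half-sample* is a set $S\subset\{1,\dots,n\}$ of size $m$. A selection rule, which does not depend on the order of its observations, is applied to the data outside $S$ and returns a model $\hat M_S$. Least squares on $S$ with the variables $\hat M_S$ gives residuals $\hat e_i^S$, $i\in S$. Draw half-samples $S_1,\dots,S_B$ uniformly, independently of each other and of the data. With $K_h(x)=K(x/h)/h$, the multi-split estimator is

$$\hat f_B(u)=\frac1{nB}\sum_{b=1}^B\Big\{\sum_{i\in S_b}K_h(\hat e_i^{S_b}-u)+\sum_{i\in S_b^c}K_h(\hat e_i^{S_b^c}-u)\Big\}.\tag{2}$$

The case $B=1$ is the estimator of Zou and Cui (2020).

Let $\phi_c$ be the $N(0,c^2)$ density and put $L_c=K_h*\phi_c$, with $L_0=K_h$. The oracle knows $M_0$ and computes least squares residuals $\tilde e_i$ from the whole sample. We will compare (2) with

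$$\tilde f(u)=\frac1n\sum_{i=1}^nL_\nu(\tilde e_i-u),\qquad \nu^2=\frac{\sigma^2(2d-s)}n,\tag{3}$$

where $d$ is the nominal size of the selected model.

The intuition is as follows. Apart from a leverage factor, $\hat e_i^S$ is $e_i$ minus a prediction error. When the data are fixed and $S$ varies, this prediction error moves by an amount of order

$$\tau=\sqrt{d/n}.$$

So each observation contributes to (2) a cloud of $B$ points with width of order $\tau$. We must show that no selection rule can collapse these clouds, and that they are smooth on scales much finer than $\tau$.

## 3 The asymptotics for the multi-split estimator

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. The quantities $p,\beta,s,d,h,B$ and the matrix $\Gamma$ below may depend on $n$.

- $\mathbf C_0$. The integer $d\ge s$ satisfies $d\asymp n^\gamma$ with $0<\gamma<1$. For a constant $C$, w.o.p. $M_0\subset\hat M_S$ and $d\le\#\hat M_S\le Cd$.
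- $\mathbf C_1$. $K$ is a symmetric, compactly supported, absolutely continuous probability density, and $K'$ has bounded variation. Also $h\to0$ and $h\ge n^{-a_0}$ for some fixed $a_0$.
- $\mathbf C_2$. $X_i=\Gamma\xi_i$ with $\Gamma$ invertible. The coordinates of $\xi_i$ are i.i.d. with mean zero, variance one and all moments finite. Their density $\rho$ is fixed and twice continuously differentiable, with $\int|\rho''|<\infty$ and $J=\int\rho'^2/\rho<\infty$.
- $\mathbf C_3$. All moments of $e_1$ are finite, and its characteristic function $\varphi$ satisfies $\int(1+t^2)(|\varphi(t)|+|\varphi'(t)|)\,\mathrm dt<\infty$.

**Remark 1** Condition $\mathbf C_0$ is a quantitative form of sure screening, and it does not require the rule to be stable. Condition $\mathbf C_1$ allows the Epanechnikov kernel and an arbitrarily large $a_0$. Condition $\mathbf C_2$ includes every nondegenerate centered Gaussian design, with no restriction on $p$ or on eigenvalues, but it excludes discrete covariates. Condition $\mathbf C_3$ makes $f,f',f''$ bounded and continuous. It holds for normal, logistic and centered $Be(4,4)$ errors. Our smoothness and design assumptions are stronger than those of Zou and Cui (2020), and our conclusions are pointwise or in $L_1$, whereas theirs include almost sure uniform bounds.

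**Theorem 1** *Suppose $\mathbf C_0$–$\mathbf C_3$ hold. For each fixed $u$, uniformly in $B\ge1$,*

$$E\{\hat f_B(u)-f(u)\}^2=O\Big(h^4+\tau^4+\frac1{nBh}+\frac1{n(h+\tau)}\Big).\tag{4}$$

**Theorem 2** *Suppose $\mathbf C_0$–$\mathbf C_3$ hold. Then $E\int|\hat f_B-f|\to0$ if and only if $nBh\to\infty$.*

**Remark 2** Take $h=n^{-2}$ and $B=n^2$. Each single-split estimator is then supported on a set of measure $O(1/n)$, yet their average is consistent. If $\gamma=3/5$, then (4) gives the usual rate $n^{-4/5}$ whenever $h\le n^{-1/5}\le Bh$. The bias of order $\tau^2=d/n$ is familiar from residual empirical processes with many regressors (Portnoy 1986; Mammen 1996). The new feature of (4) is the pair of variance terms.

To identify the hidden kernel, let $\Pi_M$ be the orthogonal projection of $\mathbb R^p$ onto the span of the rows of $\Gamma$ indexed by $M$. Put $\Pi_0=\Pi_{M_0}$ and $R_S=\Pi_{\hat M_S}-\Pi_0$.

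- $\mathbf C_4$. $\#\hat M_S=d+o_P(d)$. Moreover, $\operatorname{tr}(R_SR_{S'})=o_P(d)$ for all sequences of half-samples with $\liminf\#(S\setminus S')/n>0$.

For uncorrelated covariates, the trace is the number of spurious variables common to the two models. So $\mathbf C_4$ says that spurious variables seldom recur, which is also the premise of stability selection (Meinshausen and Bühlmann 2010).

**Theorem 3** *Suppose $\mathbf C_0$–$\mathbf C_4$ hold, $h=O(\tau)$ and $Bh/\tau\to\infty$. For each fixed $u$,*

$$E\Big[\hat f_B(u)-\tilde f(u)-\frac{2d-s}n\{uf(u)\}'\Big]^2=o\Big(\tau^4+\frac1{n\tau}\Big).$$

*If $s=o(d)$, the same holds with the true errors $e_i$ in place of $\tilde e_i$ in (3).*

Write $\mu_2=\int x^2K(x)\,\mathrm dx$ and

$$b_n=\frac{\mu_2h^2}2f''(u)+\frac dn\big[2\{uf(u)\}'+\sigma^2f''(u)\big],\qquad v_n=\frac{f(u)}n\int L_\nu^2.$$

**Theorem 4** *Under the conditions of Theorem 3:*

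*(i) $E\{\hat f_B(u)-f(u)\}^2=b_n^2+v_n+o\{\tau^4+(n\tau)^{-1}\}$.*

*(ii) If $f(u)>0$ and $\gamma\le3/5$, then $\{\hat f_B(u)-f(u)-b_n\}/\sqrt{v_n}\xrightarrow{d}N(0,1)$.*

When $h=o(\tau)$ we have $\int L_\nu^2\sim(2\sqrt\pi\nu)^{-1}$, and when $\gamma<3/5$ the bias is negligible. This gives a limit law in which neither $K$ nor $h$ appears.

**Corollary 1** *Under the conditions of Theorem 3, if $h=o(\tau)$, $\gamma<3/5$ and $f(u)>0$, then*

$$\{n(2d-s)\}^{1/4}\{\hat f_B(u)-f(u)\}\xrightarrow{d}N\Big(0,\frac{f(u)}{2\sigma\sqrt\pi}\Big).$$

**Remark 3** The shift in Theorem 3 is the first-order effect of multiplying the residuals by $1-(2d-s)/n$. Apart from this rescaling, the whole first-order cost of halving the sample and of fitting spurious variables is the additional Gaussian smoothing.

## 4 Examples

**Example 1** Suppose $\mathbf C_0$ holds with $d=s$, and the rule selects $o_P(s)$ spurious variables. Then $\mathbf C_4$ holds because $\operatorname{tr}(R_SR_{S'})\le\operatorname{tr}R_S$, and $\nu^2=\sigma^2s/n$. Thus smoothing occurs even under perfect selection. In that case the risk can be found for every $B$, which shows that both variance terms in (4) are attained.

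**Proposition 1** *Suppose $\mathbf C_0$–$\mathbf C_3$ hold with $d=s$, $\hat M_S=M_0$ w.o.p., and $h=O(\tau)$. For any $B\ge1$,*

$$E\{\hat f_B(u)-f(u)\}^2=b_n^2+\frac{f(u)}{nBh}\int K^2+\Big(1-\frac1B\Big)v_n+o\Big(\tau^4+\frac1{nBh}+\frac1{n\tau}\Big).$$

**Example 2** Let the rule be SIS. It keeps the $d$ variables with the largest values of $|\sum_{i\notin S}X_{ij}y_i|/(\sum_{i\notin S}X_{ij}^2)^{1/2}$.

**Proposition 2** *Suppose $\mathbf C_0$, $\mathbf C_2$ and $\mathbf C_3$ hold for SIS with a Gaussian design. Suppose the variables outside $M_0$ are i.i.d. $N(0,1)$ and independent of those in $M_0$. If $p/d\to\infty$ and $\log p=o(n)$, then $\mathbf C_4$ holds.*

In this example, let $s=o(d)$ and $h\ll\tau\ll Bh$. Up to the shift, the estimator then behaves as the Gaussian kernel estimator of the unobserved errors with bandwidth $\sigma\sqrt{2d/n}$.

For a sense of scale, the data analysis of Zou and Cui (2020) has $n=119$ and $d=15$. Substitution in (3) puts $\nu$ between $0.35\sigma$ and $0.51\sigma$, while the normal reference bandwidth $1.06\sigma n^{-1/5}$ is $0.41\sigma$. We do not claim that our conditions hold for those data.

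## 5 Appendix: Proofs of main results

Throughout, $u$ is fixed and $n$ is large. We write $|\cdot|$ for the Euclidean norm, $\|H\|$ and $\|H\|_F$ for the operator and Frobenius norms, and $\|Y\|_q$ for the $L_q$ norm of a random variable or vector. The notation $Y\prec a$ means that $|Y|\le n^\epsilon a$ w.o.p. for every $\epsilon>0$. Let $G^*(t)=\int G(x)e^{\mathrm itx}\mathrm dx$. By $\mathbf C_1$, $K^*$ and its first two derivatives are $O\{(1+t^2)^{-1}\}$.

All our kernels are bounded by a power of $n$. We may therefore alter the contribution of each half-sample outside an event of overwhelming probability. By Minkowski's inequality, this changes (2) by $O(n^{-D})$ in $L_2$, whatever $B$ is. In particular, we replace $\hat M_S$ by a fixed superset of $M_0$ of size $d$ whenever the event in $\mathbf C_0$ fails.

For a set $T$ of observations, put $g_T=\sum_{j\in T}e_j\xi_j$.

**Lemma 1** *The following hold uniformly over nonrandom $H$, $v$, $\Pi$ and $T$.*

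*(i) For $q\ge2$, $\|H\xi_1\|_q\le C_q\|H\|_F$ and $\|Hg_T\|_q\le C_q\sqrt n\|H\|_F$. For square $H$, $\operatorname{Var}(\xi_1^{\mathrm T}H\xi_1)\le C\|H\|_F^2$.*

*(ii) If $\|H\|\le1$ and $\|H\|_F^2\le Cd$, then*
$$|Hg_T+v|^2-\sigma^2\#T\,\|H\|_F^2-|v|^2\prec n\sqrt d+\sqrt n|v|.$$

*(iii) If $\Pi$ is an orthogonal projection of rank at most $Cd$ and $\#T\ge m-1$, then $\|(\#T)^{-1}\sum_{j\in T}\Pi\xi_j\xi_j^{\mathrm T}\Pi-\Pi\|\prec\tau$.*

*Proof* Burkholder's inequality gives $\|\sum Y_j\|_q^2\le C_q\sum\|Y_j\|_q^2$ for martingale differences. This proves the moment bounds in (i) for a single row, and Minkowski's inequality extends them to $H$. The variance bound follows by expanding the quadratic form.

For (ii), we have $v^{\mathrm T}Hg_T\prec\sqrt n|v|$ by (i). Also, $|Hg_T|^2-\sigma^2\#T\|H\|_F^2$ is the sum over $j\in T$ of the martingale differences
$$e_j^2|H\xi_j|^2-\sigma^2\|H\|_F^2+2e_j\xi_j^{\mathrm T}H^{\mathrm T}Hg_{T\cap[1,j)}.$$
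Their $L_q$ norms are $O(\sqrt{nd})$, so Burkholder's inequality applies again.

For (iii), we use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric $r\times r$ matrices with $\|Y_j\|\le R$ and $\|\sum EY_j^2\|\le V$, it states that
$$P\Big(\Big\|\sum Y_j\Big\|\ge x\Big)\le2r\exp\{-x^2/(2V+2Rx/3)\}.$$
Apply it on the range of $\Pi$ to the centered versions of $\Pi\xi_j\xi_j^{\mathrm T}\Pi\,1\{|\Pi\xi_j|^2\le n^\epsilon d\}$, with $R=n^\epsilon d$, $V=n^{1+\epsilon}d$ and $x=n^{1+\epsilon}\tau$. By (i), the truncation is inactive w.o.p. and changes the mean by $O(n^{-D})$. □

A *fit* $(T,M)$ is one of $(S,\hat M_S)$, $(S,M_0)$ and $(\{1,\dots,n\},M_0)$. In each case $M$ does not depend on the observations in $T$. Let $P$ be the hat matrix, write $\Pi=\Pi_M$, and for $i\in T$ put
$$\lambda_i=(1-P_{ii})^{-1},\qquad\alpha_{ij}=\lambda_iP_{ij}\ \ (j\in T\setminus\{i\}),\qquad z_i=\sum_j\alpha_{ij}e_j.$$
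All other $\alpha_{ij}$ are zero. The $i$th residual is $(e_i-z_i)/\lambda_i$.

Let $A_i$ be the Moore–Penrose inverse of $\sum_{j\in T\setminus\{i\}}\Pi\xi_j\xi_j^{\mathrm T}\Pi$, and let $\delta_i=A_ig_{T\setminus\{i\}}$. Neither depends on observation $i$. The Sherman–Morrison formula gives

$$\lambda_i=1+\xi_i^{\mathrm T}A_i\xi_i,\qquad z_i=\xi_i^{\mathrm T}\delta_i.\tag{5}$$

By Lemma 1,

$$\|A_i\|\le3/n\ \text{ w.o.p.},\qquad|\delta_i-\Pi g_{T\setminus\{i\}}/\#T|\prec\tau^2.\tag{6}$$

Hence w.o.p. $P_{ii}\le\min(3|\Pi\xi_i|^2/n,1/3)$ for all $i\in T$. This event does not involve the errors in $T$. Outside it we redefine $P=0$, and define $\lambda_i,\alpha_{ij},z_i$ accordingly. Then (5) still holds w.o.p., and always

$$1\le\lambda_i\le\tfrac32,\qquad|\alpha_{ij}|\le\tfrac12,\qquad\sum_j(\alpha_{ij}^2+\alpha_{ji}^2)\le CP_{ii}.\tag{7}$$

Moreover $\|P_{ii}\|_q\le C_q\tau^2$, and so $\|z_i\|_q\le C_q\tau$.

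Let $E_i$ denote integration over $e_i$ alone. For a fit and a kernel $L_c$ with $0\le c\le C\tau$, put
$$\zeta_i=L_c\{(e_i-z_i)/\lambda_i-u\},\qquad\eta_i=\zeta_i-E_i\zeta_i.$$

**Lemma 2** *For every fit,*
$$\frac1{\#T}\sum_{i\in T}E_i\zeta_i=f(u)+\frac{\mu_2h^2+c^2}2f''(u)+\frac{\#M}{\#T}\Big[\{uf(u)\}'+\frac{\sigma^2}2f''(u)\Big]+r_n,$$
*where $\|r_n\|_2=o(h^2+\tau^2)+O(n^{-1/2})$.*

*Proof* We have $E_i\zeta_i=\int L_c(x)\lambda_if(u+w_i)\,\mathrm dx$, where $w_i=x+z_i+(\lambda_i-1)(u+x)$. If $x$ is drawn independently from $L_c$, every $L_q$ norm of $w_i$ is $O(h+\tau)$. Since $f''$ is bounded and continuous, Taylor's formula gives
$$E_i\zeta_i=f(u)+P_{ii}\{uf(u)\}'+z_if'(u)+\tfrac12(\mu_2h^2+c^2+z_i^2)f''(u)$$
up to $o(h^2+\tau^2)$ in $L_2$.

Now average over $i$. First, $\operatorname{tr}P=\#M$ w.o.p. Second, the matrix $(\alpha_{ij})$ has bounded operator norm and is independent of the error vector $e_T$, so the average of the $z_i$ is $O(n^{-1/2})$ in $L_2$. Third, $\|z_i-(Pe_T)_i\|_4=O(\tau^2)$, and given $P$, the variable $|Pe_T|^2$ has mean $\sigma^2\operatorname{tr}P$ and variance $O(d)$. □

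The next lemma bounds covariances independently of the bandwidth.

**Lemma 3** *Let $G_1,G_2$ be bounded, continuous and integrable, and let $|a_1|,|a_2|\le1/2$. Then*
$$\big|E[(1-E_1)G_1(e_1-a_1e_2)\cdot(1-E_2)G_2(e_2-a_2e_1)]\big|\le C|a_1a_2|\int|G_1|\int|G_2|.$$

*Proof* By convolving with $\phi_\epsilon$ and letting $\epsilon\to0$, we may assume that Fourier inversion applies to $G_1,G_2$. For the pair of functions $e^{\mathrm itx}$ and $e^{\mathrm it'x}$, the expectation equals
$$\{\varphi(t-a_2t')-\varphi(t)\varphi(-a_2t')\}\{\varphi(t'-a_1t)-\varphi(t')\varphi(-a_1t)\}.$$
The first factor has modulus at most
$$|a_2t'|\Big\{\int_0^1|\varphi'(t-\theta a_2t')|\,\mathrm d\theta+|\varphi(t)|E|e_1|\Big\},$$
and the second has the symmetric bound. Put $\chi=|\varphi|+|\varphi'|$. Since $|G_j^*|\le\int|G_j|$, it suffices to bound
$$\iint|tt'|\,\chi(t-\theta a_2t')\,\chi(t'-\theta'a_1t)\,\mathrm dt\,\mathrm dt'$$
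uniformly in $\theta,\theta'\in[0,1]$. Take the two arguments of $\chi$ as new variables. The inverse of this linear map has norm at most 2, so $\mathbf C_3$ gives the bound. □

Consider two fits, the second marked by primes, and a set $I$ of observations on which neither model depends. Condition on everything except $(e_i,e_j)$. Lemma 3 and (7) give

$$\sum_{i\ne j\in I}|E\eta_i\eta_j'|\le C\,E\sum_{i\ne j}|\alpha_{ij}\alpha'_{ji}|\le Cd,\tag{8}$$

where $\eta_i=0$ for $i$ outside its fit.

A *family* consists of a kernel $L_c$ and the fits $(S,M_S)$, where either $M_S=\hat M_S$ for all $S$ or $M_S=M_0$ for all $S$. Let $\mathrm{Av}_I$ be the average over half-samples $S\supset I$ with the data fixed, and write $\mathrm{Av}=\mathrm{Av}_\emptyset$. Put
$$N^S=\frac1m\sum_{i\in S}\eta_i^S,\qquad N=\mathrm{Av}\,N^S.$$
For a fit containing observation 1, define

$$\Psi(t)=\int\zeta_1e^{\mathrm it(e_1-u)}\mathrm de_1=\lambda_1L_c^*(\lambda_1t)\exp[\mathrm it\{z_1+(\lambda_1-1)u\}].\tag{9}$$

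From now on $k=\lfloor m/2\rfloor$ and $I=\{1,\dots,k\}$.

**Lemma 4** *For a family, or for the difference of two families,*
$$EN^2\le\frac Cn\int E|\mathrm{Av}_I\Psi^S(t)|^2\,\mathrm dt+\frac{Cd}{n^2}.$$

*Proof* Draw $S$ uniformly, and then a $k$-subset $I'\subset S$ uniformly. Reversing the order of these draws shows that $N$ is the average over $I'$ of
$$N_{I'}=k^{-1}\sum_{i\in I'}\mathrm{Av}_{I'}\eta_i^S.$$
These variables have a common law, so $EN^2\le EN_I^2$. No model occurring in $N_I$ depends on an observation in $I$. Hence (8) bounds the off-diagonal part of $EN_I^2$ by $Cd/n^2$. The diagonal part is
$$k^{-1}E(\mathrm{Av}_I\eta_1^S)^2\le k^{-1}E(\mathrm{Av}_I\zeta_1^S)^2\le k^{-1}(\sup f)\,E\int(\mathrm{Av}_I\zeta_1^S)^2\,\mathrm de_1.$$
Plancherel's identity finishes the proof. □

We next show that no selection rule can make two half-sample fits agree. The difficulty is that each model depends on errors that enter the other fit. We remove this circularity by Cauchy–Schwarz decoupling, a device used for quadratic forms by Costello et al. (2006).

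**Lemma 5** *Consider a family with $\#M_S\ge d/2$. There is $c_0>0$ such that $|\delta_1^S-\delta_1^{S'}|\ge c_0\tau$ w.o.p., uniformly over $S,S'\supset I$ with $\#(S\setminus S')\ge n/10$.*

*Proof* Put $T_0=(S\cap S')\setminus\{1\}$, $T_1=S\setminus S'$, $T_2=S'\setminus S$ and $g_l=g_{T_l}$. The projection $\Pi=\Pi_{M_S}$ does not depend on the observations in $T_0\cup T_1$, and $\Pi'=\Pi_{M_{S'}}$ does not depend on those in $T_0\cup T_2$. By (6), it suffices to show that
$$Y=(\Pi-\Pi')g_0+\Pi g_1-\Pi'g_2$$
has squared norm at least a constant times $nd$ w.o.p. Take $\epsilon=1/25$ and
$$\mathcal E=\{\sigma^2n\|\Pi-\Pi'\|_F^2+|\Pi g_1-\Pi'g_2|^2\le\epsilon^2\sigma^2nd\}.$$
Apply Lemma 1(ii) given the observations outside $T_0$. Since $\#T_0\ge n/5$, w.o.p. either $\mathcal E$ occurs or $|Y|^2\ge\epsilon^2\sigma^2nd/6$.

It remains to bound $P(\mathcal E)$. Replace the observations in $T_2$ by an independent copy, obtaining $\bar\Pi$, $\bar g_2$ and $\bar{\mathcal E}$. This leaves $\Pi'$ and $g_1$ unchanged. By conditional independence, $P(\mathcal E)^2\le P(\mathcal E\cap\bar{\mathcal E})$. On this intersection,
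$$\|\Pi-\bar\Pi\|_F\le2\epsilon\sqrt d,\qquad|\Pi'(g_2-\bar g_2)|\le|(\Pi-\bar\Pi)g_1|+2\epsilon\sigma\sqrt{nd}.$$
Now $g_1$ is independent of $(\Pi,\bar\Pi)$, and $g_2$ is independent of $(\Pi',\bar g_2)$. By Lemma 1(ii), outside an event of probability $O(n^{-D})$ the intersection therefore forces
$$|(\Pi-\bar\Pi)g_1|\le2\epsilon\sigma\sqrt{nd},\qquad|\Pi'(g_2-\bar g_2)|\ge\sigma\sqrt{nd}/5.$$
These inequalities are incompatible because $4\epsilon<1/5$. Thus $\mathcal E$ fails w.o.p. □

The following step is in the spirit of Kaufman's (1968) argument that a spread-out measure has square integrable projections in typical directions. Here the direction is $\xi_1$.

**Lemma 6** *For a family with $\#M_S\ge d/2$, every $D$ and all $t$,*
$$E|\mathrm{Av}_I\Psi^S(t)|^2\le\frac{C_D}{1+h^2t^2}\Big(\frac1{1+\tau^2t^2}+n^{-D}\Big).$$

*Proof* Put $\kappa=(1+h^2t^2)^{-1}$. The left side is $E\Psi^S\overline{\Psi^{S'}}$ for independent uniform $S,S'\supset I$. The integrand is bounded by $C\kappa$, so we may assume $|t|\tau\ge1$. The variable $\#(S\setminus S')$ is hypergeometric with mean $n/6+O(1)$, so it is at least $n/10$ w.o.p.

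Condition on $S,S'$ and on all observations except the first, and drop the subscript 1 from $A_1,\delta_1,\lambda_1$. By (6) and Lemma 5, we may assume
$$\|A\|,\|A'\|\le3/n,\qquad\Delta=|\delta-\delta'|\ge c_0\tau.$$
Let $v=(\delta-\delta')/\Delta$ and write $\xi_1=xv+\omega$ with $\omega\perp v$. With $\lambda,\lambda'$ given by (5), w.o.p. the integrand equals $ae^{\mathrm it\psi}$, where
$$a=\lambda\lambda'L_c^*(\lambda t)L_c^*(\lambda't),\qquad\psi=\Delta x+u(\lambda-\lambda').$$

Let $\mathcal W$ be the set of $\omega$ satisfying
$$|v^{\mathrm T}A\omega|+|v^{\mathrm T}A'\omega|\le n^{-1/2},\qquad\omega^{\mathrm T}(A+A')\omega\le1.$$
Let $\vartheta(x)$ be a smooth cutoff with bounded derivatives, equal to 1 for $|x|\le\sqrt n$ and to 0 for $|x|\ge2\sqrt n$. By Lemma 1(i), $1_{\mathcal W}(\omega)\vartheta(x)=1$ w.o.p.

On the support of this product, $\lambda$ and $\lambda'$ lie in $[1,C]$. They are quadratic in $x$, with first derivatives $O(n^{-1/2})$ and second derivatives $O(n^{-1})$. Since $\tau\sqrt n\to\infty$,
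$$\partial_x\psi\ge\Delta/2,\qquad|\partial_x^2\psi|\le C\Delta,\qquad\partial_x^3\psi=0.$$
Also, $L_c^*(\lambda t)=K^*(\lambda ht)e^{-\lambda^2c^2t^2/2}$ has $j$th derivative in $\lambda$ bounded by $C\kappa(1+|ht|)^j$ for $j\le2$. Hence $a$, $\partial_xa$ and $\partial_x^2a$ are $O(\kappa)$. In particular, replacing the integrand by $1_{\mathcal W}\vartheta ae^{\mathrm it\psi}$ costs $O(\kappa n^{-D})$ in the unconditional expectation.

Let $\rho_p$ be the density of $\xi_1$. Two integrations by parts in $x$ give
$$\Big|\int1_{\mathcal W}\vartheta ae^{\mathrm it\psi}\rho_p\Big|\le\frac{C\kappa}{t^2\Delta^2}\int(\rho_p+|\partial_v\rho_p|+|\partial_v^2\rho_p|).$$
The scores $\ell_j=(\rho'/\rho)(\xi_{1j})$ are independent and centered, with variance $J$. Therefore
$$\int|\partial_v\rho_p|=E\Big|\sum_jv_j\ell_j\Big|\le\sqrt J,$$
$$\int|\partial_v^2\rho_p|\le\int|\rho''|+E\Big|\sum_{j\ne l}v_jv_l\ell_j\ell_l\Big|\le\int|\rho''|+\sqrt2J.$$
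These bounds do not depend on $p$, and the lemma follows. □

**Proof of Theorem 1.** Use the family $(S,\hat M_S)$ with kernel $K_h$, and put
$$N_B=\frac1{2B}\sum_b(N^{S_b}+N^{S_b^c}).$$
By Lemma 2 and Minkowski's inequality,
$$\|\hat f_B(u)-f(u)-N_B\|_2=O(h^2+\tau^2+n^{-1/2}).$$
Since $E\eta_i^2\le C/h$, (8) gives $E(N^S)^2\le C/(nh)$. Given the data, $N_B$ is an average of $B$ i.i.d. terms with mean $N$. Hence

$$E(N_B-N)^2\le C/(nBh).\tag{10}$$

Finally, $\int\{(1+h^2t^2)(1+\tau^2t^2)\}^{-1}\mathrm dt=\pi/(h+\tau)$. Lemmas 4 and 6 with $D>a_0$ then give $EN^2\le C/\{n(h+\tau)\}$. □

**Proof of Theorem 2.** If $nBh\to\infty$, Theorem 1 and dominated convergence give
$$E\int|\hat f_B-f|=2\int E(f-\hat f_B)_+\to0.$$

Conversely, suppose $nBh\le C_1$ along a subsequence. Choose $\epsilon>0$ with $\int K\,1\{K>2C_1\epsilon\}\ge1/2$. Each of the $nB$ summands of $\hat f_B$ then has at least half of its mass on the set where that summand exceeds $2\epsilon$. Since $f$ is a continuous density, there is a bounded open interval $U$ on which $0<f\le\epsilon$. Let $U'$ be its middle third. For small $h$, every summand whose support meets $U'$ is supported in $U$. Thus, for every sample,
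$$\int|\hat f_B-f|\ge\frac12\int_U\hat f_B1\{\hat f_B>2\epsilon\}\ge\frac14\int_{U'}\hat f_B\ge\frac14\Big(\int_{U'}f-\int|\hat f_B-f|\Big).$$
So $\int|\hat f_B-f|\ge\frac15\int_{U'}f>0$ along the subsequence. □

**Proof of Theorem 3.** Put $c^2=\sigma^2(d-s)/m$, so that $\nu^2=c^2+\sigma^2s/n$. We compare three objects:

- $N$ and $\Psi^S$, from the family $(S,\hat M_S)$ with kernel $K_h$;
- $N^\circ$ and $\Psi_\circ^S$, from the family $(S,M_0)$ with kernel $L_c$;
- $\tilde N=n^{-1}\sum_i\tilde\eta_i$ and $\tilde\Psi$, from the oracle fit with kernel $L_\nu$.

The main claim is

$$E(N-\tilde N)^2=o\{(n\tau)^{-1}\}.\tag{11}$$

*Step 1: reduction to frequencies of order $1/\tau$.* Lemma 4 applies to $N-N^\circ$. Next,
$$N^\circ-\tilde N=n^{-1}\sum_i(\mathrm{Av}_{\{i\}}\eta^S_{\circ,i}-\tilde\eta_i).$$
All models in this sum are nonrandom, so (8) bounds all of its off-diagonal terms. Its diagonal terms are treated as in Lemma 4. So (11) follows from

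$$\tau\int E|\mathrm{Av}_I(\Psi^S-\Psi^S_\circ)|^2\mathrm dt\to0,\qquad\tau\int E|\mathrm{Av}_{\{1\}}\Psi^S_\circ-\tilde\Psi|^2\mathrm dt\to0.\tag{12}$$

The range $|t|>x_0/\tau$ contributes at most $C/x_0+o(1)$ to each expression. For $\Psi^S$ this follows from Lemma 6. For $\tilde\Psi$ it follows from (9) and $\nu\ge\sigma\tau$. For $\Psi^S_\circ$, use $c\ge\sigma\tau$ if $s\le d/2$, and Lemma 6 otherwise. Here $E|\mathrm{Av}_{\{1\}}\Psi_\circ^S|^2\le E|\mathrm{Av}_I\Psi_\circ^S|^2$ by Jensen's inequality and exchangeability.

The integrands in (12) are bounded. It therefore suffices to prove that they tend to zero at $t=x/\tau$, for each fixed $x$. Define
$$V_S=\frac{\xi_1^{\mathrm T}\Pi_0g_{S\setminus\{1\}}}m,\qquad U_S=\frac{\xi_1^{\mathrm T}R_Sg_{S\setminus\{1\}}}m,\qquad\tilde V=\frac{\xi_1^{\mathrm T}\Pi_0g_{\{2,\dots,n\}}}n.$$
By (5), (6) and (9), up to $o(1)$ in $L_2$,
$$\Psi^S=K^*(ht)e^{\mathrm it(V_S+U_S)},\qquad\Psi_\circ^S=K^*(ht)e^{\mathrm itV_S-c^2t^2/2},\qquad\tilde\Psi=K^*(ht)e^{\mathrm it\tilde V-\nu^2t^2/2}.$$
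It remains to prove that, in $L_2$,

$$\mathrm{Av}_{\{1\}}e^{\mathrm it(V_S-\tilde V)}-e^{-\sigma^2st^2/(2n)}\to0,\tag{13}$$

$$\mathrm{Av}_I\big[e^{\mathrm itV_S}(e^{\mathrm itU_S}-e^{-c^2t^2/2})\big]\to0.\tag{14}$$

For nonrandom vectors $a_j$, Taylor expansion of each factor and Lemma 1(i) give

$$\Big|E\exp\Big(\mathrm i\sum_je_ja_j^{\mathrm T}\xi_j\Big)-\exp\Big(-\frac{\sigma^2}2\sum_j|a_j|^2\Big)\Big|\le C\sum_j|a_j|^3.\tag{15}$$

We use this conditionally, with $\max_j|a_j|=O_P(|t|\sqrt d/n)=O_P(n^{-1/2})$. The right side is then $o_P(1)$.

*Step 2: the true variables.* Let $\varepsilon_j^S=1$ for $j\in S$ and $-1$ otherwise. Then
$$V_S-\tilde V=n^{-1}\sum_{j\ge2}\varepsilon_j^Se_j\xi_1^{\mathrm T}\Pi_0\xi_j.$$
We have $|\Pi_0\xi_1|^2=s+o_P(d)$. For independent $S,S'\ni1$, we also have $\sum_j(\varepsilon_j^S-\varepsilon_j^{S'})^2=2n+o_P(n)$. By (15), the average in (13) has mean $e^{-\sigma^2st^2/(2n)}+o(1)$ and second absolute moment $e^{-\sigma^2st^2/n}+o(1)$. This proves (13).

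*Step 3: the spurious variables.* Put $T_0=I\setminus\{1\}$. Divide $S\setminus I$ at random into $T_1,T_2$ of fixed sizes differing by at most one. Define
$$U_l=\xi_1^{\mathrm T}R_Sg_{T_l}/m,\qquad q_l=\exp\Big\{-\frac{c^2t^2\#T_l}{2(m-1)}\Big\}.$$
Then $U_S=U_0+U_1+U_2$ and $q_0q_1q_2=e^{-c^2t^2/2}$. By telescoping, the bracket in (14) is a sum of three terms of the form
$$\exp(\mathrm it\xi_1^{\mathrm T}\Pi_0g_{T_l}/m)\;Z_l\;(e^{\mathrm itU_l}-q_l),$$
where $|Z_l|\le1$ and $Z_l$ does not depend on the observations in $T_l$.

For the $l$th term, Jensen's inequality allows us to fix the set $T_l$ and average only over the remaining random sets. The first factor is then common to all terms of the average and has modulus one. The second absolute moment of the average is therefore

$$E\big[Z_l\overline{Z_l'}\,(e^{\mathrm itU_l}-q_l)(e^{-\mathrm itU_l'}-q_l)\big],\tag{16}$$

where $S,S'\supset I\cup T_l$ are drawn independently. The hypergeometric variable $\#(S\setminus S')$ has mean at least $n/10-O(1)$, so it exceeds $n/20$ with probability tending to one. Since $\xi_1$ is independent of $(R_S,R_{S'})$, condition $\mathbf C_4$ and Lemma 1(i) give
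$$|R_S\xi_1|^2=d-s+o_P(d),\qquad|R_{S'}\xi_1|^2=d-s+o_P(d),\qquad\xi_1^{\mathrm T}R_SR_{S'}\xi_1=o_P(d).$$

Condition on the sets and on the observations outside $T_l$. This fixes $Z_l,Z_l',R_S,R_{S'}$ and $\xi_1$. By (15), the conditional means of $e^{\mathrm itU_l}$, $e^{-\mathrm itU_l'}$ and $e^{\mathrm it(U_l-U_l')}$ are $q_l$, $q_l$ and $q_l^2$, up to $o_P(1)$. Hence (16) tends to zero. This proves (14), and with it (11).

*Step 4: conclusion.* Combining (10), (11), Lemma 2 and $\mathbf C_4$ gives

$$\|\hat f_B(u)-f(u)-b_n-\tilde N\|_2=o\{\tau^2+(n\tau)^{-1/2}\}.\tag{17}$$

By Lemma 2, the same expansion holds for $\tilde f(u)$, with $b_n$ replaced by
$$\tilde b_n=\frac{\mu_2h^2+\nu^2}2f''(u)+\frac sn\Big[\{uf(u)\}'+\frac{\sigma^2}2f''(u)\Big].$$
In $b_n-\tilde b_n$ the terms in $f''$ cancel, leaving $(2d-s)\{uf(u)\}'/n$. This proves the first assertion.

Using the true errors in (3) amounts to taking $P=0$ in the oracle fit. If $s=o(d)$, this changes $\tilde b_n$ by $o(\tau^2)$. It also preserves (12), because $t\tilde V=o_P(1)$. The second assertion follows. □

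**Proof of Theorem 4.** (i) For any fit and $c\in\{0,\nu\}$, we have $E_i\zeta_i^2=\int L_c^2(x)\lambda_if(u+w_i)\,\mathrm dx$, with $w_i$ as in Lemma 2. The density $L_c^2/\int L_c^2$ concentrates at zero, so

$$E_i\zeta_i^2\Big/\int L_c^2\to f(u)\quad\text{in }L_1.\tag{18}$$

Since $0\le E_i\zeta_i\le C$, (8) and (18) imply

$$E\Big(\frac1{\#T}\sum_{i\in T}\eta_i\Big)^2=\frac{f(u)+o(1)}{\#T}\int L_c^2.\tag{19}$$

Now $\int L_\nu^2\asymp1/\tau$ and $E\tilde N=0$. So (i) follows from (17) and (19).

(ii) For $\gamma\le3/5$ we have $\tau^2=O\{(n\tau)^{-1/2}\}$. By (17), it suffices to show that $W=\sum_i\eta_i/\omega_n$ is asymptotically standard normal. Here the $\eta_i$ belong to the oracle fit and $\omega_n^2=n^2v_n\asymp n/\tau$. By Stein's (1972) criterion, it is enough that $E\{WF(W)-F'(W)\}\to0$ whenever $F,F',F''$ are bounded.

Put $Q_i=\sum_{j\ne i}(\eta_j-\eta_j|_{e_i=0})$. The variable $W-(\eta_i+Q_i)/\omega_n$ does not depend on $e_i$, and $E_i\eta_i=0$. Taylor's formula therefore gives

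$$|E\{WF(W)-F'(W)\}|\le C\Big\{E\Big|\frac{\sum_i\eta_i^2}{\omega_n^2}-1\Big|+\frac{\sum_iE|\eta_i|^3}{\omega_n^3}+\frac{\sum_iE|\eta_iQ_i|}{\omega_n^2}\Big\}.\tag{20}$$

For the first term, $E|\eta_i^2-\zeta_i^2|\le C$. Lemma 3 applied to $L_\nu^2$ shows that $\sum_i(\zeta_i^2-E_i\zeta_i^2)$ has second moment $O(n\tau^{-3}+d\tau^{-2})=o(\omega_n^4)$. With (18), the first term tends to zero. The second term is $O\{(n\tau)^{-1/2}\}$, because $|\eta_i|\le C/\tau$.

For the third term, condition on the design and on $e_i$. The $j$th summand of $Q_i$ is $(1-E_j)G_j(e_j-\sum_{l\ne i}\alpha_{jl}e_l)$, where
$$G_j(x)=L_\nu\{(x-\alpha_{ji}e_i)/\lambda_j-u\}-L_\nu(x/\lambda_j-u).$$
Since $\int|L_\nu'|\le C/\tau$ and $\int L_\nu'^2\le C/\tau^3$,
$$\int|G_j|\le C|\alpha_{ji}e_i|/\tau,\qquad\int G_j^2\le C\alpha_{ji}^2e_i^2/\tau^3.$$
By Lemma 3 and (7), the conditional second moment of $Q_i$ is at most
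$$Ce_i^2\Big(\tau^{-3}\sum_j\alpha_{ji}^2+\tau^{-2}\sum_{j\ne l}|\alpha_{ji}\alpha_{li}\alpha_{jl}\alpha_{lj}|\Big)\le Ce_i^2\tau^{-3}P_{ii}.$$
The last step uses $2|\alpha_{ji}\alpha_{li}|\le\alpha_{ji}^2+\alpha_{li}^2$ and $\sum_l|\alpha_{jl}\alpha_{lj}|\le C$. Hence $E(Q_i^2\mid e_i)\le Ce_i^2/\tau$.

For fixed $0<\epsilon<1$, the change of variables used for (18) gives $E\eta_i^21\{|e_i-u|>\epsilon\}=o(1/\tau)$. Apply the Cauchy–Schwarz inequality separately on $\{|e_i-u|\le\epsilon\}$ and on its complement. This gives
$$E|\eta_iQ_i|\le\{C\sqrt\epsilon+o(1)\}/\tau.$$
As $\epsilon$ is arbitrary, the third term of (20) tends to zero. □

**Proof of Proposition 1.** We may take $\hat M_S=M_0$ always. Then $N^S$ and $N^{S^c}$ are independent and centered, so
$$EN_B^2=\frac1{2B}E(N^S)^2+\Big(1-\frac1B\Big)EN^2.$$
Evaluate the first term by (19) with $c=0$. Evaluate the second by (11), which does not involve $B$, and by (19) with $c=\nu$. Lemma 2 supplies the bias, and $EN_B=0$. □

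**Proof of Proposition 2.** The model size is $d$. The rows of $\Gamma$ outside $M_0$ are orthonormal and orthogonal to the other rows. So, under sure screening, $\operatorname{tr}(R_SR_{S'})$ counts the spurious variables selected by both half-samples.

For $j\notin M_0$, let
$$Z_j=\sum_{i\notin S}X_{ij}y_i\Big/\Big(\sum_{i\notin S}y_i^2\Big)^{1/2},$$
and define $Z_j'$ from $S'$. Given the responses, the pairs $(Z_j,Z_j')$ are i.i.d. bivariate normal with standard margins. The responses have bounded kurtosis, so the correlation is $1-\#(S\setminus S')/m+o_P(1)$. With probability tending to one, it lies in $[0,r_0]$ for a constant $r_0<1$. Since $\log p=o(n)$, the squared norms of the inactive columns on either half-sample are $m\{1+o_P(1)\}$ uniformly.

Define $x_n\to\infty$ by $(p-s)P(|Z_j|>x_n)=2d$, and fix $\epsilon>0$ with $(1-\epsilon)^2/(1+r_0)>1/2$. With probability tending to one, at least $d$ of the $|Z_j|$ exceed $x_n$, and likewise for the $|Z_j'|$. A spurious variable selected twice must then have both $|Z_j|$ and $|Z_j'|$ at least $(1-\epsilon)x_n$. One of $|Z_j\pm Z_j'|$ is then at least $2(1-\epsilon)x_n$. The conditional probability of this is at most
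$$4\exp\{-(1-\epsilon)^2x_n^2/(1+r_0)\}=o\{P(|Z_j|>x_n)\}.$$
By Markov's inequality, the number of such variables is $o_P(d)$. □
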